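\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wst}{W_{\mathrm{st}}}
\newcommand{\Wlin}{W_{\mathrm{lin}}}
\newcommand{\Wsl}{W_{\mathrm{st,lin}}}
\newcommand{\Wslip}{W_{\mathrm{slip}}}

\title{\bf Rare Failures of Lossless Power Networks under Colored Noise:\\ A Sharp Worst-Case Threshold for the Static Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power fluctuations whose correlation time $\tau$ exceeds the longest relaxation time $T$ of the swing equations are commonly treated as static. We determine when this is legitimate for rare failures. We consider nonlinear lossless networks with an infinite bus, a line angle limit below $\pi/2$ and nondegenerate Ornstein--Uhlenbeck injections, and we study the small-noise exponent of the overload probability. For every graph and all inertias and dampings, this exponent is close to its static value once $\tau\gg\kappa T$, where $\kappa$ is the condition number of the noise-weighted Laplacian. The factor $\kappa$ cannot be improved. For one fixed angle limit and $\tau\ge T$, the smallest possible ratio of the true to the static exponent is of order $\min\{1,\tau/(\kappa T)\}$. The extremal networks are large, weakly damped and tuned to resonance. They lose synchrony with an exponent that the static, the linearized and the inertia-free models all overestimate by a factor of order at least $\kappa T/\tau$. We also prove an overestimate that grows as a power of the network size for a uniform loaded corridor with one weakly tied machine, where no resonance is tuned.
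\end{abstract}

\section{Introduction}

Wind and solar generation fluctuate over minutes, whereas the electromechanical modes of a transmission grid relax within seconds. Coletta, Bamieh and Jacquod \cite{CBJ} brought this fact into the theory of network performance measures. They solved the linearized swing equations under noise with a finite correlation time $\tau$, for a uniform ratio of damping to inertia. For large $\tau$ their phase coherence reduces to a static power flow response, from which inertia has disappeared. Later studies placed real grids in this regime, because $\tau$ exceeds the longest relaxation time $T$ of the network, and concluded that inertia matters little for renewable fluctuations \cite{TJ,THJ}. Static responses are also used to estimate the probability of rare overloads and desynchronizations \cite{WCZ,NZZ,RM}.

Failures, however, are nonlinear events. Noise-induced escape in oscillator networks has been studied by Kramers' theory for white noise \cite{Sch}, and by optimal paths, computed numerically or in limiting regimes, for colored and non-Gaussian noise \cite{HS,HJS}. Simulations and a criterion based on the linear variance suggest that inertia can hasten escape under colored noise \cite{TDJ}. The variational problem for colored noise is classical \cite{Dyk}, and so is its static limit $\tau\to\infty$ for one overdamped particle \cite{BMN}. To our knowledge, it has not been determined how large $\tau$ must be for the static limit to apply to a nonlinear network.

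We answer this question for lossless networks with an infinite bus, in the limit of weak Gaussian noise. The linear theory suggests the condition $\tau\gg T$. The correct uniform condition is
\[
\tau\gg\kappa T ,
\]
where $\kappa$ is the condition number of the Laplacian weighted by the noise covariance. The difference can be large, since $\kappa$ is of order $N^2$ on a uniform chain of $N$ machines. Theorem~\ref{thm:general} proves that the condition is sufficient, for arbitrary graphs, inertias and dampings, with constants that depend only on the line angle limit. Theorem~\ref{thm:sharp} proves that it is necessary in the worst case, even for a uniform ratio of damping to inertia. Theorem~\ref{thm:corridor} shows that $\tau\gg T$ already fails to suffice on a uniform corridor with one weakly tied machine.

The cause is frequency conversion. Colored noise excites the slowest oscillation modes much more easily than the fastest ones. Loaded lines are nonlinear, so they can pass this energy to fast modes, which can concentrate it on one weak line. Both nonlinearity and inertia are needed for this.

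Sections~\ref{sec:notation} and~\ref{sec:model} set up the notation and the model. Section~\ref{sec:general} gives the general bounds and Section~\ref{sec:sharp} proves their sharpness. Section~\ref{sec:corridor} treats the corridor, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical notation}\label{sec:notation}

We write $|x|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$. For symmetric matrices, $Q\preceq Q'$ means that $Q'-Q$ is positive semidefinite. The letters $c$ and $C$ denote positive constants that may change from line to line.

A network is a connected graph on the nodes $0,1,\dots,N$, with susceptances $b_{ij}=b_{ji}>0$ on its lines and $b_{ij}=0$ otherwise. Node $0$ is an infinite bus, whose angle is zero. The other nodes are machines. A line ending at node $0$ is called a ground line. The matrix $L\succ0$ is the Laplacian with row and column $0$ removed.

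\section{Power network model}\label{sec:model}

Fix an angle limit $\alpha\in(0,\pi/2)$ and put $c_\alpha=\cos\alpha$. Let $\theta^\star$ be an operating point with $|\theta^\star_{ij}|<\alpha$ on every line, where $\theta^\star_{ij}=\theta^\star_i-\theta^\star_j$. The deviation $\varphi=\theta-\theta^\star$ obeys
\begin{equation}\label{eq:swing}
M\ddot\varphi+D\dot\varphi+\nabla U(\varphi)=p(t),\qquad
\partial_iU=\sum_j b_{ij}\big[\sin(\theta^\star_{ij}+\varphi_i-\varphi_j)-\sin\theta^\star_{ij}\big].
\end{equation}
Here $U(0)=0$, and $M=\mathrm{diag}(m_i)$ and $D=\mathrm{diag}(d_i)$ are positive. The secure set $S$ is the compact convex polytope on which $|\theta_i-\theta_j|\le\alpha$ for every line. On $S$,
\begin{equation}\label{eq:hess}
c_\alpha L\preceq\nabla^2U\preceq L .
\end{equation}
An \emph{overload} is an exit from $S$. A \emph{slip} occurs when $|\theta_i-\theta_j|>\pi$ on some line.

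As in \cite{CBJ}, the disturbance is filtered white noise:
\[
\tau\dd p=-p\dd t+\sqrt{2\epsilon\tau}\,\Sigma^{1/2}\dd B_t ,
\]
with $B_t$ a standard Brownian motion and $\Sigma\succ0$. Its stationary correlator is $\epsilon\Sigma e^{-|t-t'|/\tau}$. We write $\|x\|=|x|_{\Sigma^{-1}}$ and start the system at $\varphi=\dot\varphi=p=0$. The action of an input $p\in H^1$ on an interval ending at $t_f$ is
\begin{equation}\label{eq:action}
I=\frac1{4\tau}\int\|p+\tau\dot p\|^2\dd t
=\frac1{4\tau}\int\big(\|p\|^2+\tau^2\|\dot p\|^2\big)\dd t+\frac14\|p(t_f)\|^2 .
\end{equation}
The last term is at most the one before it, so
\begin{equation}\label{eq:actionbounds}
\frac12\|p(t_f)\|^2\le I\le\frac1{2\tau}\int\big(\|p\|^2+\tau^2\|\dot p\|^2\big)\dd t .
\end{equation}

Let $W$ be the infimum of $I$ over inputs of any duration that cause an overload. Define $\Wslip\ge W$ in the same way for slips. Every machine has its own input, so a path that touches $\partial S$ can be pushed across it at arbitrarily small cost. Schilder's theorem and the contraction principle \cite{DZ} therefore give
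\[
W=-\lim_{t\to\infty}\lim_{\epsilon\to0}\epsilon\log\mathbb P(\text{overload before time }t).
\]

We compare $W$ with three approximations. The static model $\nabla U(\varphi)=p$ gives
\[
\Wst=\tfrac12\rho^2,\qquad \rho=\min_{\varphi\in\partial S}\|\nabla U(\varphi)\| .
\]
Replacing $\nabla U(\varphi)$ by $\nabla^2U(0)\varphi$ gives the linearized exponent $\Wlin$, with static value $\Wsl$. Setting $M=0$ in \eqref{eq:swing} gives the inertia-free exponent $W_0$. Our results involve two parameters of the network,
\[
T=\max\Big\{\max_i\frac{m_i}{d_i},\ \frac1{\lambda_{\min}(D^{-1}L)}\Big\},\qquad
\kappa=\frac{\lambda_{\max}(\Sigma^{-1}L)}{\lambda_{\min}(\Sigma^{-1}L)} .
\]
Up to a factor $c_\alpha$, $T$ is the longest of the time scales used in \cite{TJ} to delimit the slow regime. All our examples satisfy the following assumption, which Theorem~\ref{thm:general} does not need.

\begin{assumption}[Proportional parameters]\label{ass}
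$\Sigma=D=\gamma M$ for some $\gamma>0$.
\end{assumption}

\begin{proposition}[The approximations do not involve $\kappa$]\label{prop:approx}
Under Assumption~\ref{ass}, for every $\tau>0$,
\[
\frac1{1+T/\tau}\le\frac{\Wlin}{\Wsl}\le1+\frac{T}{c_\alpha\tau},\qquad W_0\ge\frac14\Wst .
\]
\end{proposition}

The proof is in Appendix~\ref{app:approx}. The first statement follows from the formula of \cite{CBJ}.

\section{Bounds for arbitrary networks}\label{sec:general}

We first control the power mismatch $r=\nabla U(\varphi)-p$. The proof uses the standard device of an energy with a cross term. Related deterministic estimates, for frequency coherence under slowly varying injections, appear in \cite{LLY}.

\begin{proposition}[Power mismatch]\label{prop:track}
As long as $\varphi$ remains in $S$,
\[
\|r(t)\|^2\le\frac{8\kappa T}{c_\alpha^3}\int_0^te^{-c_\alpha(t-t')/(4T)}\|\dot p(t')\|^2\dd t' .
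\]
\end{proposition}

\begin{proof}
Continue the sine affinely outside $[-\alpha,\alpha]$, so that \eqref{eq:hess} holds everywhere. Define $y(t)$ by $\nabla U(y)=p$. Then $|\dot y|_L\le|\dot p|_{L^{-1}}/c_\alpha$. Put $z=\varphi-y$, $\omega=\dot\varphi$, $\beta=1/(2T)$ and $X^2=|z|_L^2+|\omega|_M^2$. Let
\[
\mathcal B=U(\varphi)-U(y)-p^\top z,\qquad
\mathcal E=\mathcal B+\tfrac12|\omega|_M^2+\beta z^\top M\omega+\tfrac\beta2|z|_D^2 .
\]
By \eqref{eq:hess}, $|r|_{L^{-1}}^2\le2\mathcal B\le|z|_L^2$ and $z^\top r\ge c_\alpha|z|_L^2$. Since $M\preceq TD\preceq T^2L$, we have $\mathcal B\le\mathcal E\le X^2$. From $\dot{\mathcal B}=r^\top\omega-\dot p^\top z$ and $M\dot\omega=-D\omega-r$ we obtain
\begin{align*}
\dot{\mathcal E}&=-|\omega|_D^2+\beta|\omega|_M^2-\beta z^\top r-\dot p^\top z-\beta\dot y^\top(M\omega+Dz)\\
&\le-\frac{c_\alpha}{2T}X^2+\frac2{c_\alpha}|\dot p|_{L^{-1}}X
\le-\frac{c_\alpha}{4T}\mathcal E+\frac{4T}{c_\alpha^3}|\dot p|_{L^{-1}}^2 .
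\end{align*}
Integrate from $\mathcal E(0)=0$ and use $|r|_{L^{-1}}^2\le2\mathcal E$. Passing from $|\cdot|_{L^{-1}}$ to $\|\cdot\|$ on both sides costs the factor $\kappa$.
\end{proof}

\begin{theorem}[Validity of the static limit]\label{thm:general}
For every network of Section~\ref{sec:model} and every $\tau\ge T$,
\[
\left(1+4\sqrt{\frac{\kappa T}{c_\alpha^3\tau}}\right)^{-2}\le\frac W{\Wst}\le1+C_\alpha\frac T\tau\log(2\kappa),
\]
where $C_\alpha$ depends only on $\alpha$. The lower bound holds for all $\tau>0$.
\end{theorem}

\begin{proof}
Stop an overloading input when $\varphi$ first reaches $\partial S$. By \eqref{eq:action}, $\int\|\dot p\|^2\le4I/\tau$. Proposition~\ref{prop:track} and \eqref{eq:actionbounds} give
\[
\rho\le\|p\|+\|r\|\le\sqrt{2I}\,\Big(1+4\sqrt{\kappa T/(c_\alpha^3\tau)}\Big),
\]
which is the lower bound.

For the upper bound, let $\varphi^\dagger\in\partial S$ attain $\rho$. Let $n$ be an outward normal there, scaled so that $\|n\|=\rho T/\tau$. Put $p^\dagger=\nabla U(\varphi^\dagger)+n$. Apply the input $p^\dagger\sinh(t/\tau)/\sinh(t_r/\tau)$ on $[0,t_r]$, and then hold it constant for a time $t_h$. As $t_r\to\infty$, its action tends to
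\begin{equation}\label{eq:upper}
\tfrac12\|p^\dagger\|^2\Big(1+\frac{t_h}{2\tau}\Big)\le\Wst\Big(1+\frac T\tau\Big)^2\Big(1+\frac{t_h}{2\tau}\Big).
\end{equation}
Suppose that no overload occurs. For large $t_r$ we have $\|\dot p\|\le4\rho/\tau$, so at the final time
\[
\|r\|^2\le512\,\kappa c_\alpha^{-4}\|n\|^2e^{-c_\alpha t_h/(4T)} .
\]
Let $w=\varphi^\dagger-\varphi$ and $g=\nabla U(\varphi^\dagger)-\nabla U(\varphi)=-r-n$. Since $n^\top w\ge0$,
\[
\max\big\{c_\alpha|w|_L^2,\ |g|_{L^{-1}}^2\big\}\le g^\top w\le|r|_{L^{-1}}|w|_L .
\]
Hence $\|g\|\le\sqrt{\kappa/c_\alpha}\,\|r\|$ and $\|n\|\le2\sqrt{\kappa/c_\alpha}\,\|r\|$. It follows that $e^{c_\alpha t_h/(4T)}\le2048\kappa^2c_\alpha^{-5}$. This is false when $t_h$ is a sufficiently large multiple, depending on $\alpha$, of $T\log(2\kappa)$. That choice in \eqref{eq:upper} completes the proof.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

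\begin{theorem}[Loss of synchrony by frequency conversion]\label{thm:sharp}
There are absolute constants $\alpha<\pi/2$ and $C$ with the following property. For every integer $k\ge1$ there is a network satisfying Assumption~\ref{ass}, with $4^k/C\le\kappa\le C4^k$, such that for all $\tau\ge T$,
\[
W\le\Wslip\le C\,\frac{\tau}{\kappa T}\,\min\{\Wst,\Wlin,W_0\}.
\]
\end{theorem}

The network has three parts. \emph{Converters} absorb energy from the noise at frequencies of order $2^{-k}$ and double the frequency $k$ times. A tapered chain, the \emph{horn}, focuses this energy in space and time. A heavily loaded \emph{test machine} at the narrow end of the horn then slips. The converters use $2{:}1$ internal resonance \cite{NM}, with amplitude equations of the type found in dyadic models of turbulence \cite{KP}. The focusing follows the idea of time reversal \cite{Fink}.

\subsection{The network}

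We first fix a small absolute constant $\mu$, then $k$, and finally a small power of two $\delta$. In the proof, $c$ and $C$ are independent of all three. The constants in $O_k(\cdot)$ may depend on $k$ and $\mu$. A quantity is \emph{negligible} if it is $O_k(\delta^R)$ for every $R$. Set
\[
\alpha=\frac\pi2-\frac\mu2,\quad A=\mu^{1/3},\quad a=2^{-H}=\delta^3,\quad\gamma=\delta^4,\quad J=\delta^{-5},\quad m=\delta^{-1}.
\]
Thus $\gamma=\delta a$ and $Jma^2=1$. We take $\Sigma=D=\gamma M$.

Every machine except the test machine has operating angle $\pi/4$ and a ground line. The nominal injections are those that produce the stated angles. We call $b_{ij}\cos\theta^\star_{ij}$ the stiffness of a line. Under an angle deviation $x$, a ground line of stiffness $g$ changes its flow by $g(x-x^2/2+O(x^3))$. A line between two of these machines changes its flow by $g\sin x$.

\emph{Horn.} Machine $n=1,\dots,H$ has inertia $4^n$. The line $(n,n+1)$ has stiffness $2^{2n+1}$.

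\emph{Converters.} There is one for each $q=q_l=\pi l/J$, $1\le l<J$. Put
\[
\nu(q)=\sqrt{4-2\cos q},\qquad\Omega_j=2^{j-k}\nu,\qquad
\sigma_j=\frac{3\Omega_j\Omega_{j+1}}{\eta_j^2\eta_{j+1}},
\]
where $\eta_j=4^{-j}$ for $j<k$ and $\eta_k=1$. The converter has machines $(l,0),\dots,(l,k)$, each of inertia $m$. A \emph{weak line} of stiffness $6m\delta\sigma_j$ joins $(l,j)$ to $(l,j+1)$. A line of stiffness $\sqrt2\,m\sin q$ joins $(l,k)$ to machine $H$.

\emph{Test machine.} It is labeled $*$, has inertia $\mu^2$, and is joined only to machine $1$. The line has susceptance $\mu^2/\sin\mu$ and operating angle $\pi/2-\mu$. With $z=\varphi_*-\varphi_1$, its flow changes by $\mu^2F(z)$, where
\begin{equation}\label{eq:F}
F(z)=\frac{\cos(z-\mu)-\cos\mu}{\sin\mu},\qquad
|F(z)-z|\le\frac{z^2}\mu,\qquad-\frac C\mu\le F\le\mu .
\end{equation}

\emph{Ground lines.} On the horn we choose them so that the total stiffness at machine $n$, without the test line, is $4\cdot4^n$. In each converter we choose them so that, with machine $H$ clamped, the undamped eigenfrequencies are exactly $\Omega_0,\dots,\Omega_k$. This is possible by the implicit function theorem, because at $\delta=0$ the eigenvalues are distinct and equal the diagonal entries. The entries and eigenvectors are smooth in $(q,\delta)$. The ground stiffness per unit inertia is at least $3/2$ on the horn and at least $4-\sqrt6-O_k(\delta)$ at $(l,k)$. It is $\Omega_j^2+O_k(\delta)$ at $(l,j)$ for $j<k$. All these values are positive.

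We call the machines $(l,j)$ with $j<k$ \emph{slow}, and all others \emph{fast}. Define
\[
\xi_n=2^n\varphi_n\quad(1\le n\le H),\qquad
\xi_{H+n}=\sqrt{\frac{2m}J}\sum_l\sin(nq_l)\,\varphi_{l,k}\quad(1\le n<J).
\]
These coordinates are orthonormal for the inertia, since the sine transform is orthogonal. Leave out the test line and an $O_k(\delta)$ perturbation from the weak lines. The stiffness matrix of these machines then becomes
\[
(\mathcal J\xi)_n=4\xi_n-\xi_{n-1}-\xi_{n+1},\qquad\xi_0=\xi_{H+J}=0 .
\]
With the further coordinate $\xi_*=\mu\varphi_*$, the test line adds $(\xi_*-\mu\xi_1/2)^2$ to the quadratic form. The resulting matrix $\mathcal J_*$, like $\mathcal J$, has its spectrum in $[1/2,7]$.

\begin{proposition}[Static quantities]\label{prop:static}
For small $\delta$ we have $T=1/\gamma$, $c_\mu4^k\le\kappa\le C_\mu4^k$ and $\min\{\Wst,\Wsl\}\ge c_\mu/\gamma$. The constants depend only on $\mu$.
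\end{proposition}

\begin{proof}
Up to $O_k(\delta)$, the matrix $M^{-1/2}LM^{-1/2}$ is block diagonal. Its fast block has spectrum in $[1/2,C/\mu]$. Its slow block is diagonal with entries $\sqrt2\,\Omega_j^2$, $j<k$. This gives $\kappa$ and $T$.

Let $\varphi\in\partial S$ and $h=M^{-1/2}\nabla U(\varphi)$, and suppose $|h|\le1$. Some line deviates by at least $\mu/2$, so some machine has $|\varphi_i|\ge\mu/4$. By \eqref{eq:hess}, $|\varphi|_M=O_k(1)$. All converter angles are therefore $O_k(\delta^{1/2})$, and machine $i$ is the test machine or lies on the horn. Hence $X^2=\sum_{\rm fast}m_j\varphi_j^2\ge\mu^4/16$.

Now sum $\varphi_j\partial_jU$ over the fast machines. The weak lines contribute $O_k(\delta)$, and the other lines contribute at least $c_\alpha X^2/4$. Thus $c_\alpha X^2/4\le|h|X+O_k(\delta)$, so $|h|\ge c_\mu$. Since $\|\nabla U\|^2=|h|^2/\gamma$, this bounds $\Wst$. The same argument applies to the linearized flows.
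\end{proof}

\subsection{Charging the converters}

Let $\chi(q)=\exp[-1/((q-\pi/3)(2\pi/3-q))]$ on $(\pi/3,2\pi/3)$, and $\chi=0$ elsewhere. Every positive power of $\chi$ is smooth. We use the following estimate, proved in Appendix~\ref{app:sum}. If $G$ is smooth and supported in $[\pi/3,2\pi/3]$, then for every $R$,
\begin{equation}\label{eq:sum}
\Big|\frac1J\sum_lG(q_l)e^{\ii(\nu(q_l)t+nq_l)}\Big|\le\frac{C_{R,G}}{(1+|t|+|n|)^R}.
\end{equation}
It holds for real $t,n$ with $-J/4\le t\le0$, $|n|\le3J/2$ and $n\notin[|t|/4,|t|]$. The constant depends on bounds for finitely many derivatives of $G$.

Put $t_1=\delta^{-1/40}$, $t_2=\delta^{-9/2}$ and $\vartheta=\nu(q)t+Hq$. We start the system at time $-t_2$.

\begin{proposition}[An input of small action]\label{prop:charge}
There is an input on $[-t_2,0]$ with $I\le C4^{-k}\tau$ for all $\tau\ge1/\gamma$ and with the following properties. It vanishes at the test machine, and $|M^{-1/2}p|=O_k(a)$. At time $-t_1$ the horn and the test machine are at rest at the operating point, the slow machines have angles and velocities $O_k(a)$, and
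\begin{equation}\label{eq:charged}
\varphi_{l,k}=aA\chi(q_l)\sin\vartheta+O_k(\delta a),\qquad
\dot\varphi_{l,k}=aA\chi(q_l)\nu\cos\vartheta+O_k(\delta a).
\end{equation}
\end{proposition}

\begin{proof}
We prescribe the motion on $[-t_2,-t_1]$ and read the input off \eqref{eq:swing}. The horn and the test machine stay at rest.

\emph{Motion of a converter.} Let $y_0,\dots,y_k$ be its orthonormal normal coordinates. The coefficient of $y_{j+1}$ in $\varphi_{l,j}$ is $-2\delta\sigma_j/\Omega_j^2+O_k(\delta^2)$, by first-order perturbation theory. The cubic part of the potential per unit inertia is $V_3=-\frac16\sum_jg_j\varphi_{l,j}^3$, where $g_j$ is the ground stiffness per unit inertia. Hence $y_j^2y_{j+1}$ has the coefficient $\delta\sigma_j+O_k(\delta^2)$ in $V_3$. The input per unit inertia, in normal coordinates, is
\[
u_j=\ddot y_j+\gamma\dot y_j+\Omega_j^2y_j+\partial_jV_3(y)+O_k(|y|^3).
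\]
Define $\beta_k=1$ and $2\beta_j+\beta_{j+1}=2$, so that $\beta_j\in[1/2,1]$. Let
\[
E=A\nu\chi(q)e^{\gamma t}\le1,\qquad Y_j=\frac{a\eta_jE^{\beta_j}}{\Omega_j},\qquad
y_j=Y_j\sin(2^{j-k}\vartheta)+a^2w_j .
\]
To define $w_j$, evaluate $\partial_jV_3$ on the leading terms. The result is a finite sum of terms $a^2G(q)E^\beta e^{\ii\ell\vartheta}$. Here $\beta\ge1$, the numbers $\ell\in[-2,2]$ form a finite set depending on $k$, and the $G$ are smooth uniformly in $\delta$. For each term with $|\ell|\nu\ne\Omega_j$, include $GE^\beta e^{\ii\ell\vartheta}/(\ell^2\nu^2-\Omega_j^2)$ in $w_j$. This cancels the term up to $O_k(\gamma a^2E)$.

The only ways to obtain $\Omega_j$ as a sum or difference of two of the frequencies are $\Omega_{j-1}+\Omega_{j-1}$ and $\Omega_{j+1}-\Omega_j$. Therefore
\begin{align*}
u_j&=Z_j\cos(2^{j-k}\vartheta)+O_k\big(\delta\gamma a\,e^{\gamma t/2}\big),\\
Z_j&=\Omega_j(2\dot Y_j+\gamma Y_j)-\tfrac12\delta\sigma_{j-1}Y_{j-1}^2+\delta\sigma_jY_jY_{j+1}.
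\end{align*}
The second term of $Z_j$ is absent for $j=0$, and the third for $j=k$. The remainder collects terms of sizes $\gamma^2a$, $\gamma a^2$, $\delta^2a^2$ and $a^3$. Its time derivative satisfies the same bound.

The first term of $Z_j$ equals $\gamma a\eta_j(2\beta_j+1)E^{\beta_j}$. By the choice of $\sigma_j$, the other two equal $-3\gamma aE^{2-\beta_j}/\eta_j$ and $+3\gamma aE^{2-\beta_j}/\eta_j$. They cancel for $0<j<k$, and $Z_k=0$. In every case $|Z_j|\le6\gamma a4^{-j}e^{\gamma t/2}$. Since $\Omega_j\le C2^{j-k}$, for small $\delta$ we get
\begin{equation}\label{eq:u}
|u|\le C\gamma a\,e^{\gamma t/2},\qquad|\dot u|\le C2^{-k}\gamma a\,e^{\gamma t/2}.
\end{equation}

\emph{Holding the horn.} Write $f=M^{-1/2}p$. The only other nonzero input is
\[
f_H=-\frac{\sqrt2}{Ja}\sum_l\sin q_l\,\sin\varphi_{l,k}.
\]
Replacing $\sin\varphi_{l,k}$ by $\varphi_{l,k}$ changes $f_H$ and $\dot f_H$ by $O_k(a^2e^{\gamma t})$. The terms of $\varphi_{l,k}$ with $\ell\ne0$ contribute negligibly to both. This follows from \eqref{eq:sum} at $(|\ell|t,|\ell|H)$, because $H\ll t_1\le|t|\ll J$. The terms with $\ell=0$ come from the $w_j$. They contribute $O_k(ae^{\gamma t})$ to $f_H$ and $O_k(\gamma ae^{\gamma t})$ to $\dot f_H$. Since $a^2=\delta^2\gamma$, the total derivative is $O_k(\delta^2\gamma e^{\gamma t})$ up to a negligible term.

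\emph{Action.} Multiply the prescribed motion by a smooth cutoff that vanishes near $-t_2$ and equals one after $-t_2+1$. The change in the input is negligible, because $\gamma t_2=\delta^{-1/2}$. After time $-t_1$, hold the input constant. Summing \eqref{eq:u} over the converters with $Jma^2=1$, and adding $f_H$, gives
\[
\int|\dot f|^2\dd t\le C4^{-k}\gamma,\qquad\int|f|^2\dd t=O_k(a^2/\gamma)=O_k(\delta^2).
\]
Since $\|p\|^2=|f|^2/\gamma$, the bound on $I$ follows from \eqref{eq:actionbounds}. The state at $-t_1$ is read off the prescribed motion.
\end{proof}

\subsection{Focusing and slip}

\begin{proposition}[The test machine slips]\label{prop:slip}
If $\mu$ and then $\delta$ are small enough, the input of Proposition~\ref{prop:charge} causes a slip by time $-1/2$. The choice of $\mu$ does not depend on $k$.
\end{proposition}

\begin{proof}
\emph{Reference wave.} Let $G_n(t)=(\sqrt2J)^{-1}\sum_l\chi(q_l)\cos(\nu t+nq_l)$ and
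\[
\xi^0_n=A(G_{-n}-G_n)=\frac{\sqrt2A}J\sum_l\chi(q_l)\sin(nq_l)\sin(\nu t).
\]
On $[-t_1,0]$ this solves $\ddot\xi^0+\mathcal J\xi^0=0$, up to the boundary value $\xi^0_{H+J}$, which is negligible by \eqref{eq:sum}. By Parseval's identity, $|\xi^0|+|\dot\xi^0|\le CA$. The leading term of \eqref{eq:charged} gives $\xi_{H+n}=A(G_{H-n}-G_{H+n})$ at time $-t_1$. At that time $G_n$ and $\dot G_n$ are negligible for $-H-J\le n\le H$. Hence $v=\xi-\xi^0$ and $\dot v$ have norm $O_k(\delta)$ at $-t_1$.

Apply \eqref{eq:sum} for $n<|t|/4$, and $|\xi_n^0|\le CA$ otherwise. This gives
\[
|\xi_1^0|\le CA(1+|t|)^{-20},\qquad\sum_{n\le H}2^{-n}(\xi_n^0)^2\le CA^2(1+|t|)^{-20}.
\]
On the support of $\chi$ we have $\nu\in[\sqrt3,\sqrt5]$. Thus $\sin(\nu t)\le-1/2$ for $t\in[-1,-1/2]$, and
\begin{equation}\label{eq:focus}
\xi_1^0\le-cA\quad\text{on }[-1,-1/2].
\end{equation}

\emph{Equation for the error.} The estimates below keep $|\xi|+|\dot\xi|\le1$. Work in coordinates normalized by inertia, and suppose that the slow coordinates and their velocities have norm $O_k(1)$. Damping, the input and the weak lines then exert forces of norm $O_k(\delta)$. The nonlinear parts of the remaining lines at converter machines exert forces of norm $O_k(m^{-1/2})=O_k(t_1^{-20})$. The slow machines are thus harmonic oscillators forced at order $t_1^{-20}$ for a time $t_1$. By continuity, their assumed bound persists on the whole interval.

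The nonlinear parts of the horn lines and their ground lines exert a force of norm at most $C\sum_{n\le H}2^{-n}\xi_n^2$. With $\hat e_1$ the first unit vector, we obtain
\begin{equation}\label{eq:error}
\begin{gathered}
\ddot v+\mathcal Jv=\tfrac12\mu^2F(z)\hat e_1+\mathcal R,\qquad\ddot\varphi_*+\gamma\dot\varphi_*=-F(z),\\
|\mathcal R|\le CA^2(1+|t|)^{-20}+C|v|^2+O_k(t_1^{-20}).
\end{gathered}
\end{equation}

\emph{Before the wave arrives.} Put $t_0=\mu^{-1/6}$ and consider $[-t_1,-t_0]$. Append $\mu\varphi_*$ to $v$, and let $\Delta=|v|+|\dot v|$. By \eqref{eq:F} and \eqref{eq:error},
\[
|\ddot v+\mathcal J_*v|\le C\big(|t|^{-20}+\mu^{-2}\Delta^2\big)+O_k(t_1^{-20}).
\]
As long as $\Delta\le|t|^{-18}$, Duhamel's formula gives
\[
\Delta\le C\big(|t|^{-19}+t_0^{12}|t|^{-35}\big)+O_k(t_1^{-19})\le\tfrac12|t|^{-18}.
\]
The bound therefore persists, and $\Delta(-t_0)\le\mu^3$. In particular $|\varphi_*|,|\dot\varphi_*|\le\mu^2$ at time $-t_0$.

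\emph{Arrival of the wave.} On $[-t_0,0]$, drop the appended coordinate and use $\mu^2|F|\le C\mu$. As long as $\Delta\le A$, equation \eqref{eq:error} gives
\[
\Delta\le C\big(\mu^3+t_0(\mu+A^2)\big)\le C\mu^{1/2}.
\]
This is much smaller than $A=\mu^{1/3}$, so the bound persists. By \eqref{eq:focus}, $\varphi_1\le-cA$ on $[-1,-1/2]$.

The test machine cannot follow this motion. Since $F\le\mu$, we have $\dot\varphi_*\ge-2\mu t_0$ and $\varphi_*\ge-3\mu t_0^2=-3\mu^{2/3}$. Hence $z\ge cA$ on $[-1,-1/2]$. Suppose that $z\le\pi$ throughout this interval. Then $-F(z)\ge cA^2/\mu=c\mu^{-1/3}$ there. Integrating twice gives $z(-1/2)\ge\varphi_*(-1/2)\ge c\mu^{-1/3}>\pi$, a contradiction. So $z$ exceeds $\pi$, and so does the line angle $\pi/2-\mu+z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\mu$ as in Proposition~\ref{prop:slip}. Propositions~\ref{prop:charge} and~\ref{prop:slip} give $\Wslip\le C4^{-k}\tau$. For $\tau\ge T$, Propositions~\ref{prop:approx} and~\ref{prop:static} give $\min\{\Wst,\Wlin,W_0\}\ge c_\mu T$ and show that $\kappa$ is of order $4^k$.
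\end{proof}

\begin{corollary}[Worst-case law]\label{cor}
Let $\alpha$ be as in Theorem~\ref{thm:sharp}. For all $K,R\ge1$,
\[
c\min\{1,R/K\}\le\inf\frac W{\Wst}\le C\min\{1,R/K\}.
\]
The infimum is over all networks with $\kappa\le K$, driven with $\tau=RT$. The constants are absolute.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:general}. If $R\le K$ and $K$ exceeds a large constant, use Theorem~\ref{thm:sharp} with the largest $k$ such that $C4^k\le K$. Otherwise $\min\{1,R/K\}\ge c$, and the upper bound of Theorem~\ref{thm:general} for a single machine suffices.
\end{proof}

\section{A uniform corridor}\label{sec:corridor}

We now show that tuned resonances are not needed for an unbounded error. Fix any $0<\phi<\alpha<\pi/2$. The corridor is the path $0,1,\dots,3n$ with unit inertias, unit susceptances and $\theta^\star_j=j\phi$. One further machine $*$, of inertia $n^{4/5}$, is tied to machine $n$ by an unloaded line of susceptance $b=b_0n^{-1/10}$. Assumption~\ref{ass} holds with $\gamma=1/n$.

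\begin{theorem}[Overload by wave steepening]\label{thm:corridor}
If $b_0>0$ is small enough in terms of $\phi$ and $\alpha$, then for all large $n$ and all $\tau\ge T$,
\[
W\le C\,\frac\tau T\,\frac{\log n}{n^{1/10}}\,\min\{\Wst,\Wlin,W_0\},
\]
where $C$ depends only on $\phi$, $\alpha$ and $b_0$.
\end{theorem}

The noise launches a long electromechanical wave \cite{TSP}. It steepens as a simple wave \cite{Whi} and reaches the tie just before it would break.

\begin{proof}
Put $a=n^{-1/10}$. By Cauchy--Schwarz along the path, $M\preceq Cn^2L$, so $n\le T\le Cn$. On a tree, the static change of flow on a line is the sum of the inputs beyond it. If those machines have total inertia $m'$, a change $h$ requires $\|p\|^2\ge h^2/(\gamma m')$. It follows that $\Wst,\Wsl\ge cb_0^2$. By Proposition~\ref{prop:approx}, it suffices to cause an overload with $I\le C(\tau/n)a\log(1/a)$. The constants below do not depend on $b_0$.

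\emph{The wave.} Choose a smooth $\psi$ supported in $[0,6a]$, with $0\le\psi\le2a$ and $|\psi'|\le1$. Require it to be nondecreasing on $[0,3a]$, with $\psi'=1$ on $[a^2,a]$. Rounding it on the scale $a^2$ at the origin, and on the scale $a$ elsewhere, gives
\[
|\psi''|\le Ca^{-2},\qquad|\psi'''|\le Ca^{-4},\qquad|\psi\psi''|\le C .
\]
Let $V(u)=\sqrt{\cos(\phi+u)}$, $V_0=V(0)$ and $s_1=1-2a$. Note that $V'(0)<0$. For $0\le s\le1-a$, define $u(x,s)$ by
\[
V(u)=V_0+\psi(y),\qquad x=1+V_0s_1+y-s\big(V_0+\psi(y)\big).
\]
This is well defined because $\partial x/\partial y=1-s\psi'\ge1-s$. It solves $u_s=V(u)u_x$ and satisfies $-Ca\le u\le0$. It is supported in an interval of length $6a$ inside $(1/2,5/2)$. By the chain rule,
\begin{equation}\label{eq:wave}
|u_x|\le\frac C{1-s},\qquad\int u_x^2\dd x\le\frac{Ca}{1-s}.
\end{equation}
Its second derivatives are $O(a^{-5})$ and its third derivatives are $O(a^{-9})$. The function $\Theta=\int_0^xu$ satisfies $|\Theta|\le Ca^2$, $\Theta_s=\int_0^uV$ and $\Theta_{ss}=\partial_x\sin(\phi+u)$.

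\emph{The input.} Let $\zeta(s)$ be a smooth cutoff that vanishes near $0$ and equals one for $s\ge1/2$. Put $\bar\varphi_j(t)=n\zeta(s)\Theta(j/n,s)$, with $s=t/n$. Let $p$ be the input that produces $\bar\varphi$ on the corridor without the tie, and let $p_*=0$. Taylor's formula gives $np_j=\Phi(j/n,s)+O(a^{-9}/n)$, also after one derivative in $s$. Here $a^{-9}/n=a$ and
\[
\Phi=(\zeta''+\zeta')\Theta+(2\zeta'+\zeta)\Theta_s+\zeta\big[\cos(\phi+u)-\cos(\phi+\zeta u)\big]u_x .
\]
For $s\le1/2$, the quantities $u_x$ and $uu_{xx}$ are bounded. Thus $|\Phi|+|\Phi_s|$ is $O(1)$ on the support of $u$ and $O(a^2)$ elsewhere. For $s\ge1/2$ we have $\Phi=\Theta_s=O(a)$ and $\Phi_s=V^2u_x$. Replacing the Riemann sum of $\Phi_s^2$ by its integral then costs $O(a^{-6}/n)$. By \eqref{eq:actionbounds}, \eqref{eq:wave} and $\tau\ge n$,
\[
I\le\frac\tau{2n}\int\frac1n\sum_j\big[(np_j)^2+(n\partial_sp_j)^2\big]\dd s\le C\frac\tau n\,a\log\frac1a .
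\]

\emph{The overload.} Until $s=s_1$ we have $\bar\varphi_n=0$, so the true solution is $\bar\varphi$, with $\varphi_*=0$. The characteristic labeled $y$ reaches $x=1$ at $s=s_1+(y-s_1\psi(y))/(V_0+\psi(y))$. The delay after $s_1$ is at most $3a^2/V_0$ for $y=a$ and at least $a/2$ for $y=3a$. Between these characteristics $u\le-ca$. Consider the time window that starts at $ns_1$ and has length $w=6a^2n/V_0$. Since $\Theta_s\le0$, at its end we have $|\bar\varphi_n|\ge caw$.

Suppose that $\varphi\in S$ throughout the window. The force on machine $*$ is at most $b=b_0a$ and its inertia is $a^2n$. Hence $|\varphi_*|\le Cb_0aw$ and $|\varphi_n|\le Cb_0aw+\alpha$. Let $v=\varphi-\bar\varphi$ on the corridor, and let $U_c$ be the potential of the corridor. Define
\[
\mathcal E=\tfrac12|\dot v|^2+U_c(\varphi)-U_c(\bar\varphi)-\nabla U_c(\bar\varphi)^\top v+\tfrac12a^2n\dot\varphi_*^2+b\big(1-\cos(\varphi_*-\varphi_n)\big).
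\]
By \eqref{eq:hess}, $\mathcal E\ge c\sum_j[\dot v_j^2+(v_j-v_{j-1})^2]$. Differentiating and discarding the damping terms gives
\[
\dot{\mathcal E}\le\big[\nabla U_c(\varphi)-\nabla U_c(\bar\varphi)-\nabla^2U_c(\bar\varphi)v\big]^\top\dot{\bar\varphi}+b|\dot{\bar\varphi}_n|
\le\frac C{an}\mathcal E+Cb_0a^2 .
\]
We used $|\dot{\bar\varphi}_j-\dot{\bar\varphi}_{j-1}|\le C/(an)$, which follows from \eqref{eq:wave}. Initially $\mathcal E=0$, and $w/(an)=O(a)$. Hence $\mathcal E\le Cb_0a^2w$ on the window. Telescoping from $v_0=0$ gives
\[
v_n^2\le2|v|\Big(\sum_j(v_j-v_{j-1})^2\Big)^{1/2}\le Cw\sup\mathcal E\le Cb_0(aw)^2 .
\]
Therefore $caw\le|\varphi_n|+|v_n|\le C\sqrt{b_0}\,aw+\alpha$. Since $aw\to\infty$, this is impossible for small $b_0$ and large $n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For rare overloads in lossless swing networks, the correlation time beyond which colored noise is uniformly static is of order $\kappa T$. Well above it, the static nonlinear power flow gives the correct exponent for any distribution of inertia and damping. For $T\ll\tau\ll\kappa T$, the noise is slow compared with every linear mode, and yet the static, linearized and inertia-free exponents can all be too large by a factor of order $\kappa T/\tau$. This is consistent with the variance formulas of \cite{CBJ,TJ}. It shows that their independence of inertia does not extend to failure probabilities under the same condition on $\tau$.

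Our examples are worst cases in the small-noise limit. The networks of Theorem~\ref{thm:sharp} are large and weakly damped, and one of their lines is loaded close to $\pi/2$. We do not claim that the exponent $1/10$ in Theorem~\ref{thm:corridor} is optimal. The size of the effect in existing grids, with losses and finite noise, remains to be determined.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

Under Assumption~\ref{ass} the linearized modes are independent. Let $\lambda$ be an eigenvalue of $M^{-1}\nabla^2U(0)$. By \cite[Sec.~V]{CBJ}, the stationary variance of that mode per unit input variance is
\[
\frac{1+\gamma\tau}{\lambda\gamma(\tau^{-1}+\gamma+\lambda\tau)} .
\]
The static variance $\lambda^{-2}$, divided by this value, equals $\gamma/(\lambda\tau)+\gamma\tau/(1+\gamma\tau)$. This ratio lies between $(1+T/\tau)^{-1}$ and $1+T/(c_\alpha\tau)$. A stable linear system with stationary angle covariance $\epsilon Q$ has the exponent $\frac12\min_{\partial S}\varphi^\top Q^{-1}\varphi$. The first statement follows.

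Now let $M=0$, and stop the path when it first reaches $\partial S$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|=|\cdot|_{D^{-1}}$. From $D\dot\varphi=-r$ we get $\|2r+p\|^2=\|p\|^2-4\dot U$. Since $U\ge0$ on $S$, it follows that $\int\|2r+p\|^2\le\int\|p\|^2$. Moreover,
\[
\frac{\mathrm d}{\mathrm dt}\frac{\|r\|^2}2=-\dot\varphi^\top\nabla^2U\,\dot\varphi-\langle r,\dot p\rangle
\le\frac12\langle p,\dot p\rangle-\frac12\langle2r+p,\dot p\rangle .
\]
Integration, Young's inequality and \eqref{eq:action} give $\frac12\|r\|^2\le I$ at the final time. With \eqref{eq:actionbounds} this yields $\rho\le\|p\|+\|r\|\le2\sqrt{2I}$, so $I\ge\Wst/4$. \qed

\subsection{Proof of the estimate \eqref{eq:sum}}\label{app:sum}

By Poisson summation, the normalized sum equals
\[
\frac1\pi\sum_{j\in\mathbb Z}\int G(q)\,e^{\ii[\nu(q)t+(n+2jJ)q]}\dd q .
\]
On the support of $G$ we have $\nu'=\sin q/\nu\in[0.38,0.58]$. For $j=0$, the hypothesis on $n$ makes the derivative of the phase at least $c(|t|+|n|)$ in modulus. For $j\ne0$ it is at least $|j|J/3$. The higher derivatives of the phase are $O(|t|)$. Repeated integration by parts and summation over $j$ give \eqref{eq:sum}. \qed

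\end{document}
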